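\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bJ}{\bar{\mathcal{J}}}
\newcommand{\bj}{\bar{\jmath}}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label=(\roman*)}

\title{Vanishing regularization in spatially sparse optimization:\\
a Lorentz norm and a continuum of phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
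\maketitle

\begin{abstract}
We consider optimization problems in which a control $u(t,x)$ is made spatially
sparse by the $L^p$-pseudo-norm, $0<p<1$, of a bound $w(x)\ge|u(t,x)|$, and we let
the weight $\beta$ of the $H^s$-regularization of $w$ tend to zero. We compute the
relaxed control cost. Its domain is the Lorentz space $L^{r,1}$ in time with
$r=(2-p)/(1-p)$, and near the origin it is a norm. The limit control determines the
distribution of the oscillations of $w$. Without time dependence this distribution
consists of at most two atoms. Here its support is unbounded unless the control has
a plateau in time, and a non-degenerate peak produces a power tail with exponent
$5-2p$. When a source without plateau is identified in the heat equation with data
weight $1/\epsilon$, the solutions converge strongly for $\beta,\epsilon\to0$ if and
only if $\beta\epsilon^{-s/2}\to\infty$.
\end{abstract}

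\noindent\textbf{AMS classification.} 49J45, 49K20, 46E30, 65J20

\section{Introduction}

This paper describes what happens to spatially sparse optimal controls when the
regularization that ensures their existence is taken away. Let $\Omega\subset\R^d$
be a bounded Lipschitz domain, $I=(0,T)$, $U=L^2(I\times\Omega)$, and let $W$ be a
Sobolev space on $\Omega$ of order $s\in(0,1)$. Lentz and Wachsmuth \cite{LW}
introduced the problem
\begin{equation}\label{eq:P}
 \min_{u\in U,\,w\in W} f(u)+\frac\alpha2\|u\|_U^2+\frac\beta2\|w\|_W^2
 +\gamma\int_\Omega w^p\dd x
 \quad\text{subject to}\quad |u(t,x)|\le w(x)\ \text{a.e.}
\end{equation}
with $\alpha,\beta,\gamma>0$ and $p\in(0,1)$. The last term drives $w$ to zero on
part of $\Omega$, and there $u$ vanishes at all times. The $W$-norm serves to
provide compactness. Without it, the problem reads
\begin{equation}\label{eq:P0}
 \min_{u\in U} f(u)+\int_\Omega j(u(\cdot,x))\dd x,\qquad
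 j(v):=\frac\alpha2\|v\|_{L^2(I)}^2+\gamma\|v\|_{L^\infty(I)}^p,
\end{equation}
and it need not be solvable. Which problem does \eqref{eq:P} approximate for small
$\beta$, and what do the optimal bounds $w$ look like?

For controls that do not depend on time, the answer is well known. The convex
envelope of $y\mapsto\frac\alpha2y^2+\gamma|y|^p$ is a multiple of $|y|$ up to some
value $y_*$ and agrees with the function beyond it. Small controls are therefore
replaced by fine mixtures of the two phases $0$ and $y_*$, and large controls are
left alone. The same is true if the $L^\infty(I)$-norm in \eqref{eq:P0} is replaced
by the $L^2(I)$-norm, since $j$ is then radial. Problem \eqref{eq:P} behaves
differently. Our results are the following.
\begin{itemize}
\item For weakly continuous $f$, the limit problem is \eqref{eq:P0} with $j$
replaced by its closed convex envelope $\bj$, for which we give a one-dimensional
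variational formula (Theorems \ref{thm:envelope} and \ref{thm:limit}).
\item The envelope is finite exactly on the Lorentz space $L^{r,1}(I)$,
$r=(2-p)/(1-p)$, and near zero it is an equivalent norm on this space (Theorems
\ref{thm:lorentz} and \ref{thm:phases}). Sparsity is governed by the weak
$L^{2-p}(I)$-norm of $f'(u)$ (Corollary \ref{cor:sparse}).
\item Each profile $v\in L^{r,1}(I)$ has a unique optimal distribution $\nu_v$ of
amplitudes, which describes the oscillations of $w$. Its support is bounded if and
only if $|v|$ attains its supremum on a set of positive measure. If $|v|$ has a single
non-degenerate peak, the support contains a half-line and
$\nu_v((\xi,\infty))\sim c\,\xi^{-(5-2p)}$ (Theorem \ref{thm:phases} and Corollary
\ref{cor:tail}).
\item Let $f(u)=\frac1{2\epsilon}\|S(u-u^\dagger)\|_U^2$, where $S$ solves the heat
equation and $u^\dagger$ has such peaks. For $\beta,\epsilon\to0$, the optimal
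controls converge strongly to $u^\dagger$ if and only if
$\beta\epsilon^{-s/2}\to\infty$. If $\beta\epsilon^{-s/2}\to0$, their amplitudes
follow the above power law, however smooth $u^\dagger$ may be (Theorem
\ref{thm:threshold}).
\end{itemize}
The reason for the difference is that a peaked profile comes close to its bound only
for a short time. A small oscillation of $w$ gains an amount of second order from
the concavity of $w^p$, while the control has to be changed only during that short
time. All results concern global solutions.

We now turn to related work. Existence, optimality conditions and algorithms for
fixed $\beta>0$ are studied in \cite{IK,AW,Lentz} for stationary problems and in
\cite{LW} for \eqref{eq:P}. Relaxation of scalar control costs is discussed in
\cite{IK,W19}, and \cite{W19} contains an unsolvable problem with $p=0$. The convex
functional $\int_\Omega\|u(\cdot,x)\|_{L^2(I)}\dd x$ was proposed in \cite{HSW}. For
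small controls our limit functional has this form, with a different norm. We are not
aware of earlier results on the envelope of $j$ or on the limit $\beta\to0$ in
\eqref{eq:P}.

Several ingredients are classical. This applies to the principle that relaxation
means convexification \cite{ET}, to Young measures \cite{Ball}, and to the selection
of a length scale by balancing a strong norm against a weak one \cite{Mueller}. Our
formula for $\bj$ is a constrained version of an integral over the $K$-functional of
$(L^1,L^\infty)$, see \cite{BS}. The space $L^{r,1}$ can be anticipated from the
extremal property of real interpolation \cite[Section 3.5]{BL}, because
$\inf_{\theta>0}j(\theta v)/\theta$ is a multiple of
$\|v\|_2^{2/r}\|v\|_\infty^{1-2/r}$. In finite dimensions, related norms arise as
relaxations of penalties on the support \cite{Bach,OB}. Finally, Tikhonov
regularization with $\ell^p$-penalties on sequence spaces converges strongly without
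any additional term \cite{Grasmair}, in contrast to Theorem \ref{thm:threshold}.

Section \ref{sec:prelim} collects some preliminaries. The envelope is computed in
Section \ref{sec:envelope}, and the measures $\nu_v$ are analysed in Section
\ref{sec:phases}. We pass to the limit $\beta\to0$ in Section \ref{sec:limit} and
treat the heat equation in Section \ref{sec:heat}. Two explicit examples are given in
Section \ref{sec:examples}.

\subsection*{Notation}
We write $K$ for the feasible set of \eqref{eq:P}, $\|\cdot\|_q$ for the norm of
$L^q(I)$, $y_+:=\max(y,0)$, and $\delta_w$ for the Dirac measure at $w$. We set
\[
 r:=\frac{2-p}{1-p},\qquad \kappa:=\frac{\gamma p(1-p)}{\alpha},\qquad
 \tau(\xi):=\kappa\xi^{p-2}\quad(\xi>0).
\]
Furthermore, $Y:=(-\frac12,\frac12)^d$, and $\phi_\ell$ is a standard even mollifier
on $\R^d$ supported in the ball of radius $\ell$.

\section{Function spaces and Young measures}\label{sec:prelim}

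The space $W$ may be any of the spaces $H^s(\Omega)$, $H^s_0(\Omega)$,
$\tilde H^s(\Omega)$, $\mathbb H^s(\Omega)$ from \cite[Section 2]{LW}. Each of them
embeds continuously into the Slobodeckij space $H^s(\Omega)$ and satisfies
\begin{equation}\label{eq:interp}
 \|w\|_W\le C\|w\|_{L^2(\Omega)}^{1-s}\|w\|_{H^1(\Omega)}^s
 \qquad\forall w\in H^1_0(\Omega).
\end{equation}
We denote by $\cD$ the set of $u\in U$ for which $x\mapsto u(\cdot,x)$ is a
Lipschitz map into $L^\infty(I)$ with compact support in $\Omega$.

\begin{definition}
For $v\in L^2(I)$ let $\mu_v(y):=|\{|v|>y\}|$ be the distribution function and
$v^*(t):=\inf\{y\ge0:\mu_v(y)\le t\}$, $t>0$, the decreasing rearrangement. The
Lorentz space $L^{r,1}(I)$ consists of all $v$ with finite norm
\[
 \|v\|_{r,1}:=\int_0^\infty\mu_v(y)^{1/r}\dd y .
\]
We say that $v$ has a \emph{plateau} if $v$ is bounded and $|v|=\|v\|_\infty$ on a
set of positive measure.
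\end{definition}

Since $r>2$, we have $L^\infty(I)\hookrightarrow L^{r,1}(I)\hookrightarrow L^2(I)$,
see \cite{BS}. Note that $v=0$ has a plateau.

\begin{definition}
A sequence of measurable functions $w_n\colon\Omega\to[0,\infty)$ \emph{generates} a
measurable family $(\nu_x)_{x\in\Omega}$ of probability measures on $[0,\infty)$ if
$g(w_n)$ converges weakly-$*$ in $L^\infty(\Omega)$ to $x\mapsto\int g\dd\nu_x$ for
all bounded continuous $g$.
\end{definition}

\begin{lemma}[\cite{Ball}]\label{lem:ball}
If $\sup_n\int_\Omega w_n^p\dd x<\infty$, then a subsequence of $(w_n)$ generates a
family of probability measures.
\end{lemma}

The oscillating functions constructed below are estimated with the next lemma.

\begin{lemma}\label{lem:moments}
Let $\Omega'\subset\Omega$ be open. Let $g\in U$ vanish for $x$ outside a union of
disjoint cubes $Q\subset\Omega'$ of side length $\ell$. Suppose that on each $Q$ the
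functions $g(t,\cdot)$ have mean zero and are even with respect to the centre. Then
\[
 |(g,\varphi)_U|\le C\ell^2\|g\|_U\|\varphi\|_{L^2(I;H^2(\Omega'))},
\]
where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
On each cube, $g(t,\cdot)$ is orthogonal to all affine functions. We subtract a
suitable affine function from $\varphi(t,\cdot)$ and apply Poincar\'e's inequality
twice.
\end{proof}

\section{The convex envelope}\label{sec:envelope}

\subsection{A variational formula}

Our starting point is that both terms in $j$ can be expressed by the truncations
$\min(w,\xi)$. For real numbers $|y|\le w$, direct integration gives
\begin{equation}\label{eq:layers}
 \frac12y^2=\int_0^\infty\big(|y|-\min(w,\xi)\big)_+\dd\xi,\qquad
 \gamma w^p=\alpha\int_0^\infty\tau(\xi)\min(w,\xi)\dd\xi .
\end{equation}
The right-hand sides are convex in $y$ and in the function $\min(w,\cdot)$. We
therefore treat this function as the unknown.

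Let $\cV$ be the set of concave, non-decreasing functions
$V\colon[0,\infty)\to[0,\infty)$ with $V(\xi)\le\xi$. A probability measure $\nu$ on
$[0,\infty)$ defines an element of $\cV$ by
\[
 V_\nu(\xi):=\int\min(w,\xi)\dd\nu(w).
\]
The right derivative of $V_\nu$ at $\xi$ is $\nu((\xi,\infty))$, and $\sup V_\nu$ is
the mean of $\nu$. Conversely, every $V\in\cV$ with $V(\xi)/\xi\to0$ at infinity
equals $V_\nu$ for exactly one $\nu$. This applies whenever
$\int_0^\infty\tau V\dd\xi<\infty$. For $v\in L^2(I)$ we define
\begin{equation}\label{eq:J}
 J(v,V):=\alpha\int_0^\infty\Big(\int_I\big(|v(t)|-V(\xi)\big)_+\dd t
 +\tau(\xi)V(\xi)\Big)\dd\xi,\qquad
 \bj(v):=\inf_{V\in\cV}J(v,V).
\end{equation}
By \eqref{eq:layers}, we have $j(v)=J(v,V_{\delta_m})$ if $m=\|v\|_\infty<\infty$.
Hence $\bj\le j$. Moreover, $\bj(v)$ is monotone in $|v|$, and $J(v,V)$ depends on
$v$ only through $\mu_v$.

\begin{lemma}\label{lem:unique}
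The function $\bj$ is convex and lower semicontinuous on $L^2(I)$. If
$\bj(v)<\infty$, then the infimum in \eqref{eq:J} is attained at exactly one
function $V_v$. We have $V_v=V_{\nu_v}$ for a probability measure $\nu_v$ with mean
$m:=\|v\|_\infty\in[0,\infty]$. For $v\ne0$,
\begin{equation}\label{eq:lambda}
 \bj(v)=\min_\lambda\int_0^m\big(\alpha\lambda(y)\mu_v(y)
 +\gamma p\,\lambda(y)^{p-1}\big)\dd y,
\end{equation}
where $\lambda$ ranges over the convex functions $[0,m)\to[0,\infty)$ with
$\lambda(0)=0$ and $\lambda(y)\ge y$.
\end{lemma}
\begin{proof}
The set $\cV$ is convex. It is compact with respect to locally uniform convergence,
as its elements are $1$-Lipschitz. The functional $J$ is jointly convex, and it is
jointly lower semicontinuous by Fatou's lemma. Thus the infimum is attained, and
$\bj$ is convex and lower semicontinuous.

For $v=0$ the only minimizer is $V=0$. Let $v\ne0$. If $\sup V<m$, then
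$J(v,V)=\infty$. If $\sup V>m$ and $J(v,V)<\infty$, then $\min(V,m)$ gives a strictly
smaller value. So we only have to consider $V$ with $\sup V=m$. By concavity, such a
function is strictly increasing as long as it is below $m$. Taking inverses gives a
bijection between these $V$ and the functions $\lambda$ in \eqref{eq:lambda}. Since
$\int_I(|v|-V(\xi))_+\dd t=\int_{V(\xi)}^m\mu_v\dd y$, Tonelli's theorem yields
\[
 J(v,V)=\alpha\int_0^m\lambda(y)\mu_v(y)\dd y
 +\alpha\int_0^m\int_{\lambda(y)}^\infty\tau(\xi)\dd\xi\dd y,
\]
which is the integral in \eqref{eq:lambda}. Where finite, it is strictly convex in
$\lambda$, and the admissible $\lambda$ form a convex set. This proves uniqueness.
\end{proof}

A \emph{cell pair} for $v$ consists of $\zeta\in L^2(I\times Y)$ and a measurable
$\omega\colon Y\to[0,\infty)$, both even in $x\in Y$, such that
$|\zeta(t,x)|\le\omega(x)$ and $\int_Y\zeta(t,x)\dd x=v(t)$. Its \emph{cost} is
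$\frac\alpha2\|\zeta\|_{L^2(I\times Y)}^2+\gamma\int_Y\omega^p\dd x$.

\begin{lemma}\label{lem:cell}
If $\bj(v)<\infty$, then there is a cell pair for $v$ with cost $\bj(v)$ such that
$\omega$ has distribution $\nu_v$.
\end{lemma}
\begin{proof}
We may assume $v\neq0$. Let $\omega(x)$ be the quantile function of $\nu_v$
evaluated at $2|x_1|$. Let $\lambda$ be the inverse of $V_v$ on $[0,m)$, and put
$\lambda(m):=\infty$. Define
\[
 \zeta(t,x):=\sgn(v(t))\min\big(\omega(x),\lambda(|v(t)|)\big).
\]
Then $\int_Y\zeta(t,x)\dd x=v(t)$ by the definition of $V_{\nu_v}$. For
$\xi<\lambda(|v(t)|)$ we have $(|\zeta|-\xi)_+=|\zeta|-\min(\omega,\xi)$. Therefore,
\[
 \frac12\int_Y\zeta(t,x)^2\dd x
 =\int_0^{\lambda(|v(t)|)}\big(|v(t)|-V_v(\xi)\big)\dd\xi
 =\int_0^\infty\big(|v(t)|-V_v(\xi)\big)_+\dd\xi .
\]
By \eqref{eq:layers}, $\gamma\int_Y\omega^p\dd x=\alpha\int_0^\infty\tau V_v\dd\xi$.
Hence the cost is $J(v,V_v)$.
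\end{proof}

\begin{theorem}\label{thm:envelope}
The function $\bj$ is the closed convex envelope $j^{**}$ of $j$ on $L^2(I)$. If
$\bj(v)<\infty$, then $\bj(v)=j(v)$ holds if and only if $\nu_v$ is a Dirac measure.
\end{theorem}
\begin{proof}
Lemma \ref{lem:unique} and $\bj\le j$ give $\bj\le j^{**}$. If $\bj(v)<\infty$,
Jensen's inequality and Lemma \ref{lem:cell} give
$j^{**}(v)\le\int_Yj(\zeta(\cdot,x))\dd x\le\bj(v)$. The second claim follows from
$j(v)=J(v,V_{\delta_m})$, because $\nu_v$ is unique and has mean $m$.
\end{proof}

In particular, $\bj(v)\ge\frac\alpha2\|v\|_2^2$.

\subsection{Comparison with a Lorentz norm}

The behaviour of $\bj$ at the origin is described by
\[
 N(v):=\inf_{\theta>0}\frac{\bj(\theta v)}{\theta}
 =\lim_{\theta\searrow0}\frac{\bj(\theta v)}{\theta}.
\]
This function is even and sublinear, since $\bj$ is even and convex with $\bj(0)=0$.

\begin{theorem}\label{thm:lorentz}
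Let $c_1:=r\alpha\kappa^{1/(2-p)}$ and $c_2:=\frac12(2/p)^{1/(2-p)}c_1$. For all
$v\in L^2(I)$,
\[
 c_1\|v\|_{r,1}\le N(v)\le c_2\|v\|_{r,1},\qquad
 N(v)\le\bj(v)\le N(v)+\frac\alpha2\|v\|_2^2 .
\]
Thus $\bj$ is finite exactly on $L^{r,1}(I)$, and $N$ is an equivalent norm on this
space.
\end{theorem}
\begin{proof}
For $\mu>0$, the function $\lambda\mapsto\alpha\lambda\mu+\gamma p\lambda^{p-1}$ is
minimal at $\lambda=(\kappa/\mu)^{1/(2-p)}$ with value $c_1\mu^{1/r}$. So
\eqref{eq:lambda} gives $\bj(v)\ge c_1\|v\|_{r,1}$, and by homogeneity the same bound
holds for $N$.

Let $v\ne0$, and let $\lambda$ be optimal in \eqref{eq:lambda} for $\theta v$. Then
$y\mapsto y+\lambda(\theta y)$ is admissible for $v$. Using
$\mu_{\theta v}(\theta y)=\mu_v(y)$ and $\int_0^\infty y\mu_v\dd y=\frac12\|v\|_2^2$,
we get $\bj(v)\le\bj(\theta v)/\theta+\frac\alpha2\|v\|_2^2$. This proves the second
chain of inequalities.

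Next let $|v|$ be the characteristic function of a set $G\subset I$ with $|G|>0$. For
$w\ge\theta$, the function $\lambda(y)=wy/\theta$ is admissible for $\theta v$. It
follows that
\[
 N(v)\le\min_{w>0}\Big(\frac\alpha2w|G|+\gamma w^{p-1}\Big)=c_2|G|^{1/r}.
\]
We decompose a simple function $v$ along the level sets of $|v|$ and use
sublinearity to obtain $N(v)\le c_2\|v\|_{r,1}$. Hence
$\bj(v)\le c_2\|v\|_{r,1}+\frac\alpha2\|v\|_2^2$ for simple $v$. Approximating a
general $v$ by simple functions of smaller modulus, we extend this inequality to
$L^2(I)$ by lower semicontinuity. It remains to apply it to $\theta v$ and to let
$\theta\searrow0$.
\end{proof}

The two constants are close unless $p$ is small. For $p=\frac12$ their ratio is
$2^{1/3}$.

\section{The optimal distribution of amplitudes}\label{sec:phases}

Throughout this section, $0\ne v\in L^{r,1}(I)$ and $m=\|v\|_\infty$. We compare
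$V_v$ with the non-decreasing function
\[
 R(\xi):=v^*(\tau(\xi)),
\]
which minimizes the integrand of \eqref{eq:J} pointwise but is not concave.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item If $V\in\cV$ and $V(\xi)$ lies between $V_v(\xi)$ and $R(\xi)$ for all
$\xi>0$, then $V=V_v$.
\item If $g$ is affine and $g\ge R$ on $(0,\infty)$, then $V_v\le g$.
\item If $R$ is continuous and $V_v<R$ on an open interval, then this interval
contains at most one point of the support of $\nu_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The convex function $y\mapsto\int_I(|v|-y)_+\dd t+\tau(\xi)y$ has right
derivative $\tau(\xi)-\mu_v(y)$. It is therefore non-increasing on $[0,R(\xi)]$ and
non-decreasing on $[R(\xi),\infty)$. So $J(v,V)\le J(v,V_v)$, and the claim follows
from uniqueness.

(ii) As $g\ge0$ on $(0,\infty)$, it is non-decreasing. We apply (i) to
$\min(V_v,g)\in\cV$.

(iii) Otherwise there is a compact subinterval $[\xi_1,\xi_2]$ on which $\nu_v$ is
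not a multiple of a Dirac measure. We move a fraction $\theta>0$ of this part of
$\nu_v$ to its barycentre and obtain a measure $\nu\ne\nu_v$. By Jensen's inequality,
$V_\nu\ge V_v$. Equality holds for $\xi\notin(\xi_1,\xi_2)$, since
$\min(\cdot,\xi)$ is then affine on $[\xi_1,\xi_2]$. For small $\theta$ we have
$V_\nu\le R$ on $[\xi_1,\xi_2]$, which contradicts (i).
\end{proof}

\begin{theorem}\label{thm:phases}
Let $w_0:=(\kappa/T)^{1/(2-p)}$.
\begin{enumerate}
\item It holds $\nu_v((0,w_0))=0$. If $\bj(v)<\gamma w_0^p$, then $\nu_v(\{0\})>0$
and $\bj(v)=N(v)$.
\item The support of $\nu_v$ is bounded if and only if $v$ has a plateau. In
particular, $\bj(v)<j(v)$ if $v$ has no plateau.
\item Let $v$ be bounded and without plateau, and let $v^*$ be concave on some
interval $(0,t_1)$. Then
\[
 V_v(\xi)=v^*(\kappa\xi^{p-2})\qquad\text{for all large }\xi,
\]
and the support of $\nu_v$ contains a half-line.
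\end{enumerate}
\end{theorem}
\begin{proof}
(i) On $(0,w_0]$ we have $\tau\ge T$ and hence $R=0$. Replacing $V_v$ on $[0,w_0]$ by
its chord, we see from Lemma \ref{lem:compare} (i) that $V_v$ is affine there. This
is the first claim. It implies
\[
 \bj(v)\ge\gamma\int w^p\dd\nu_v\ge\gamma w_0^p\big(1-\nu_v(\{0\})\big).
\]
If $\bj(v)<\gamma w_0^p$, then $\nu_v(\{0\})>0$, so the slope of $V_v$ is less than
one. Thus $\theta_1V_v\in\cV$ for some $\theta_1>1$, and
$\bj(\theta_1v)\le J(\theta_1v,\theta_1V_v)=\theta_1\bj(v)$. The convex function
$\theta\mapsto\bj(\theta v)-\theta\bj(v)$ is non-positive at $0$ and $\theta_1$ and
vanishes at $1$. Hence it vanishes on $[0,\theta_1]$, which gives $N(v)=\bj(v)$.

(ii) The support is bounded if and only if $V_v$ attains its supremum $m$. This is
impossible for $m=\infty$. Let $v$ be bounded and without plateau, so that $R<m$
everywhere. Given $\xi>0$, the affine function with values $R(2\xi)$ at $0$ and $m$
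at $2\xi$ lies above $R$. Lemma \ref{lem:compare} (ii) yields $V_v(\xi)<m$, and the
support is unbounded. If $v$ has a plateau, then $R=m$ on a half-line. An unbounded
support would give $V_v<R$ there, in contradiction to Lemma \ref{lem:compare} (iii).
The last claim follows from Theorem \ref{thm:envelope}.

(iii) On $(0,t_1)$, the function $v^*$ is concave and smaller than its limit $m$ at
zero, hence strictly decreasing. Since $\tau$ is strictly convex, $R$ is continuous
and strictly concave on some half-line $[\xi_0,\infty)$. Let $g$ be a supporting line
of this part of $R$ at a point $\xi\ge2\xi_0$. Its slope lies between $0$ and
$2(R(\xi)-R(\xi/2))/\xi$, so that
\[
 g(0)\ge2R(\xi/2)-R(\xi)\to m>R(\xi_0)\qquad(\xi\to\infty).
\]
For large $\xi$ we thus have $g\ge R$ on all of $(0,\infty)$. By Lemma
\ref{lem:compare} (ii), there is $\xi_1\ge\xi_0$ with $V_v\le R$ on $[\xi_1,\infty)$.

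The support of $\nu_v$ is unbounded by (ii). So Lemma \ref{lem:compare} (iii)
provides $\xi_2>\xi_1$ with $V_v(\xi_2)=R(\xi_2)$. As $V_v\le R$ near $\xi_2$, the
left derivative of $V_v$ at $\xi_2$ is at least that of $R$. The function that equals
$V_v$ on $[0,\xi_2]$ and $R$ on $[\xi_2,\infty)$ is therefore concave and belongs to
$\cV$. It coincides with $V_v$ by Lemma \ref{lem:compare} (i). Strict concavity of
$R$ shows that $[\xi_2,\infty)$ is contained in the support.
\end{proof}

By (i) and Theorem \ref{thm:lorentz}, $\bj$ agrees with the norm $N$ in a
neighbourhood of zero in $L^{r,1}(I)$. Statement (iii) applies in particular to
smooth peaks.

\begin{corollary}\label{cor:tail}
Let $v\in C^2(\bar I)$. Suppose that $|v|$ attains its maximum only at $t_0\in I$ and
that $v''(t_0)\ne0$. Then the support of $\nu_v$ contains a half-line, and
\[
 \nu_v((\xi,\infty))\sim\frac{2-p}{4}\,\kappa^2|v''(t_0)|\;\xi^{-(5-2p)}
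 \qquad(\xi\to\infty).
\]
\end{corollary}
\begin{proof}
For $y$ close to $m$, the set $\{|v|>y\}$ is an interval on which $|v|$ is concave.
Hence $\mu_v$ is concave and strictly decreasing to the left of $m$, and its inverse
$v^*$ is concave near $0$. Taylor expansion gives $m-v^*(t)\sim|v''(t_0)|t^2/8$. By
concavity, the one-sided derivatives of $v^*$ are asymptotic to $-|v''(t_0)|t/4$. Now
we differentiate the identity in Theorem \ref{thm:phases} (iii).
\end{proof}

\section{Passing to the limit}\label{sec:limit}

We return to functions on $I\times\Omega$ and set
\[
 E(u,w):=\frac\alpha2\|u\|_U^2+\gamma\int_\Omega w^p\dd x,\quad
 \cJ(u):=\int_\Omega j(u(\cdot,x))\dd x,\quad
 \bJ(u):=\int_\Omega\bj(u(\cdot,x))\dd x .
\]

\begin{lemma}\label{lem:lower}
Let $u_n\rightharpoonup u$ in $U$, and let $w_n\colon\Omega\to[0,\infty)$ be
measurable with $|u_n|\le w_n$.
\begin{enumerate}
\item It holds $\liminf E(u_n,w_n)\ge\bJ(u)$.
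\item If $\limsup E(u_n,w_n)\le\bJ(u)<\infty$, then both $(w_n)$ and the functions
$x\mapsto\|u_n(\cdot,x)\|_\infty$ generate $(\nu_{u(\cdot,x)})$.
\item If $u_n\to u$ strongly, then $\liminf E(u_n,w_n)\ge\cJ(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a subsequence along which $E(u_n,w_n)$ has a finite limit. By Lemma
\ref{lem:ball}, we may assume that $(w_n)$ generates a family $(\nu_x)$. Due to
\eqref{eq:layers},
\[
 E(u_n,w_n)=\alpha\int_0^\infty\int_\Omega\Big(\int_I
 \big(|u_n|-\min(w_n,\xi)\big)_+\dd t+\tau(\xi)\min(w_n,\xi)\Big)\dd x\dd\xi .
\]
For fixed $\xi$, the integral over $\Omega$ is a convex and continuous function of
$(u_n,\min(w_n,\xi))\in U\times L^2(\Omega)$, and $\min(w_n,\xi)$ converges weakly to
$x\mapsto V_{\nu_x}(\xi)$. Weak lower semicontinuity and Fatou's lemma give
\[
 \lim E(u_n,w_n)\ge\int_\Omega J(u(\cdot,x),V_{\nu_x})\dd x\ge\bJ(u).
\]
This proves (i). In the situation of (ii) equality holds, and Lemma \ref{lem:unique}
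gives $\nu_x=\nu_{u(\cdot,x)}$ for a.a.\ $x$, independently of the subsequence. The
assumption of (ii) remains true if $w_n(x)$ is lowered to $\|u_n(\cdot,x)\|_\infty$.
For (iii), we pass to a subsequence with $u_n(\cdot,x)\to u(\cdot,x)$ in $L^2(I)$ for
a.a.\ $x$ and use the lower semicontinuity of $j$ and Fatou's lemma.
\end{proof}

The matching upper bound is stated in a quantitative form, as needed in Section
\ref{sec:heat}.

\begin{lemma}\label{lem:upper}
Let $u\in\cD$ and $\eta>0$, and let $\Omega'\Subset\Omega$ be an open neighbourhood
of the spatial support of $u$. There is $C>0$ such that for all small $\ell>0$ we can
find $(u_\ell,w_\ell)\in K$ with
\[
 E(u_\ell,w_\ell)\le\bJ(u)+\eta|\Omega|,\qquad \|w_\ell\|_W\le C\ell^{-s},\qquad
 |(u_\ell-u,\varphi)_U|\le C\ell^2\|\varphi\|_{L^2(I;H^2(\Omega'))}
\]
for all $\varphi\in U$ for which the last norm is finite. In particular,
$u_\ell\rightharpoonup u$ in $U$ for $\ell\to0$.
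\end{lemma}
\begin{proof}
Let $v\in L^\infty(I)$. We extend the cell pair of Lemma \ref{lem:cell} by zero. Here
$\omega\in L^1(Y)$, since $\nu_v$ has finite mean. To both functions we apply, in the
variable $x$, the operator
\[
 g\mapsto\phi_\theta*\big((1-4\theta)^{-d}g(\cdot/(1-4\theta))\big).
\]
It preserves order, integrals and evenness, and for $\theta\to0$ it converges
strongly to the identity in $L^1$ and $L^2$. So $v$ has a cell pair $(\zeta,\omega)$
with $\omega\in C_c^\infty(Y)$ and cost less than $\bj(v)+\eta$.

Fix an even $\psi\in C_c^\infty(Y)$ with $\psi\ge0$ and $\int_Y\psi\dd x=1$. Then
\[
 \big(\zeta+(v'-v)\psi,\ \omega+\|v'-v\|_\infty\psi\big)
\]
is a cell pair for $v'$. Its cost is continuous in $v'\in L^\infty(I)$, and $\bj$ is
lower semicontinuous. Hence the cost is less than $\bj(v')+\eta$ for $v'$ near $v$.
The closed convex hull $\mathcal C$ of $\{u(\cdot,x):x\in\Omega\}$ is compact in
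$L^\infty(I)$. By a finite covering, all $v\in\mathcal C$ have such cell pairs with
$\|\omega\|_{C^1}\le C$.

Now take a grid of cubes of side length $\ell$. For small $\ell$, the cubes $Q$ that
meet the spatial support of $u$ lie in $\Omega'$. Let $\Pi$ denote averaging in $x$
over these cubes, and let $v_Q\in\mathcal C$ be the value of $\Pi u$ on $Q$. We define
$(u_\ell,w_\ell)$ on $Q$ as the rescaled cell pair for $v_Q$, and as zero elsewhere.
Jensen's inequality gives
\[
 E(u_\ell,w_\ell)\le\sum_Q|Q|\big(\bj(v_Q)+\eta\big)\le\bJ(u)+\eta|\Omega| .
\]
The bound for $w_\ell$ follows from \eqref{eq:interp}. The function $u_\ell-\Pi u$ is
uniformly bounded and satisfies the assumptions of Lemma \ref{lem:moments}. Finally,
$(u-\Pi u,\varphi)_U=(u-\Pi u,\varphi-\Pi\varphi)_U$, and on the union of the cubes
each factor is of order $\ell$ by Poincar\'e's inequality.
\end{proof}

\begin{assumption}\label{ass:f}
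The function $f\colon U\to\R$ is continuously Fr\'echet differentiable, weakly
sequentially continuous, and has a continuous affine minorant.
\end{assumption}

Under this assumption, \eqref{eq:P} is solvable by \cite[Theorem 3.2]{LW}. Weak
continuity follows from the mean value theorem if $f'$ is completely continuous, as
required in \cite[Assumption 5.1]{LW}. It excludes the functional $\|u-u_d\|_U^2$,
for which \eqref{eq:P0} decouples in $x$. We denote by $M_\beta$ the optimal value of
\eqref{eq:P} and by $\bar M$ that of the relaxed problem
\begin{equation}\label{eq:relaxed}
 \min_{u\in U}f(u)+\bJ(u).
\end{equation}

\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass:f} hold. Then $\bar M$ is the infimum of \eqref{eq:P0}, and
$M_\beta\to\bar M$ for $\beta\searrow0$. Let $(u_n,w_n)$ solve \eqref{eq:P} for
$\beta_n\to0$. Then $(u_n)$ is bounded in $U$. If $u_n\rightharpoonup\bar u$, then
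$\bar u$ solves \eqref{eq:relaxed}, the sequence $(w_n)$ generates
$(\nu_{\bar u(\cdot,x)})$, and the following are equivalent:
\begin{enumerate}
\item $u_n\to\bar u$ strongly in $U$,
\item $\bar u$ solves \eqref{eq:P0},
\item $\nu_{\bar u(\cdot,x)}$ is a Dirac measure for a.a.\ $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
The infimum of \eqref{eq:P0} lies between $\bar M$ and $M_\beta$. For $u\in\cD$, we
insert the pairs of Lemma \ref{lem:upper} into \eqref{eq:P} and let $\beta$, $\ell$,
$\eta$ tend to zero in this order. We obtain
$\limsup_{\beta\to0}M_\beta\le f(u)+\bJ(u)$. A general $u\in U$ is a strong limit of
elements of $\cD$ obtained by truncation, restriction to a compact subset of
$\Omega$, and mollification in $x$. None of these operations increases $\bJ$, because
$\bj$ is monotone and convex. Hence $M_\beta\to\bar M$.

The affine minorant of $f$ gives the boundedness of $(u_n)$. If
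$u_n\rightharpoonup\bar u$, then Lemma \ref{lem:lower} (i) yields
\[
 \limsup E(u_n,w_n)\le\bar M-f(\bar u)\le\bJ(\bar u)\le\liminf E(u_n,w_n).
\]
So $\bar u$ solves \eqref{eq:relaxed}, and Lemma \ref{lem:lower} (ii) applies.

Both (ii) and (iii) are equivalent to $\cJ(\bar u)=\bJ(\bar u)$, the latter by
Theorem \ref{thm:envelope}. This equality follows from (i) by Lemma \ref{lem:lower}
(iii). Conversely, (iii) implies
$\liminf\int_\Omega w_n^p\dd x\ge\int_\Omega\|\bar u(\cdot,x)\|_\infty^p\dd x$. Since
$E(u_n,w_n)\to\cJ(\bar u)$, we get $\limsup\|u_n\|_U\le\|\bar u\|_U$, which gives (i).
\end{proof}

Since $\bJ$ is convex, a solution $\bar u$ of \eqref{eq:relaxed} satisfies
\begin{equation}\label{eq:oc}
 \bJ(u)\ge\bJ(\bar u)+(q,u-\bar u)_U\quad\forall u\in U,\qquad q:=-f'(\bar u).
\end{equation}
Its sparsity is thus controlled by the norm
$\|g\|_{2-p,\infty}:=\sup_{G\subset I}|G|^{-1/r}\int_G|g|\dd t$ of the weak
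$L^{2-p}$-space.

\begin{corollary}\label{cor:sparse}
Let $\bar u$ solve \eqref{eq:relaxed}. For a.a.\ $x\in\Omega$,
\[
 \|q(\cdot,x)\|_{2-p,\infty}<c_1\ \Rightarrow\ \bar u(\cdot,x)=0,\qquad
 \|q(\cdot,x)\|_{2-p,\infty}>c_2\ \Rightarrow\ \bar u(\cdot,x)\ne0 .
\]
\end{corollary}
\begin{proof}
In \eqref{eq:oc}, we modify $\bar u$ on measurable subsets of $\Omega$, using a
countable dense subset of the epigraph of $\bj$. This shows that, for a.a.\ $x$, the
function $\bar v=\bar u(\cdot,x)$ minimizes $\bj(v)-\int_Igv\dd t$ with
$g=q(\cdot,x)$. Comparison with $v=0$ and the layer-cake formula give
\[
 c_1\|\bar v\|_{r,1}\le\int_Ig\bar v\dd t\le\|g\|_{2-p,\infty}\|\bar v\|_{r,1}.
\]
If $\bar v=0$, then $\int_Igv\dd t\le N(v)\le c_2\|v\|_{r,1}$ for all $v$. Here we
choose $v=\sgn g$ on $G$ and $v=0$ elsewhere.
\end{proof}

\section{The heat equation}\label{sec:heat}

We now determine how much regularization is needed to suppress the oscillations. Let
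$y=Su$ be the solution of
\[
 \partial_ty-\Delta y=u\ \text{ in }I\times\Omega,\qquad
 y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=0 .
\]
The operator $S\colon U\to U$ is compact and injective. Maximal $L^2$-regularity for
the adjoint equation and interior elliptic regularity give
\begin{equation}\label{eq:adjoint}
 \|S^*g\|_{L^2(I;H^2(\Omega'))}\le C(\Omega')\|g\|_U\qquad
 \text{for }\Omega'\Subset\Omega .
\end{equation}
By duality, Lemmas \ref{lem:moments} and \ref{lem:upper} therefore yield
$\|Sg\|_U\le C\ell^2\|g\|_U$ and $\|S(u_\ell-u)\|_U\le C\ell^2$. The next lemma goes
in the opposite direction.

\begin{lemma}\label{lem:rigid}
Let $(u_n,w_n)\in K$, $u\in U$, and $\ell_n\to0$ satisfy
\[
 \ell_n^{-2}\|S(u_n-u)\|_U+\ell_n^s\|w_n\|_W\to0 .
\]
Then, along a subsequence, $\liminf w_n(x)\ge\|u(\cdot,x)\|_\infty$ for a.a.\ $x$.
\end{lemma}
\begin{proof}
Let $\Omega'\Subset\Omega$ and $\varphi\in C_c^\infty(I)$ with $\|\varphi\|_1\le1$.
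Put $g_n:=\int_I\varphi u_n\dd t$, $g:=\int_I\varphi u\dd t$, $e_n:=S(u_n-u)$, and
$\ell=\ell_n$. For large $n$, the heat equation gives on $\Omega'$
\[
 \phi_\ell*(g_n-g)=-\int_I\big(\varphi'\,\phi_\ell*e_n
 +\varphi\,(\Delta\phi_\ell)*e_n\big)\dd t .
\]
The $L^2(\Omega')$-norm of this function is at most $C\ell^{-2}\|e_n\|_U\to0$. From
$\phi_\ell(x)\le C\ell^{2s}|x|^{-d-2s}$ and Jensen's inequality we get
$\|\phi_\ell*w_n-w_n\|_{L^2(\Omega')}\le C\ell^s\|w_n\|_W\to0$. Since $g_n\le w_n$,
\[
 g-w_n\le(g-\phi_\ell*g)+\phi_\ell*(g-g_n)+(\phi_\ell*w_n-w_n).
\]
Hence $(g-w_n)_+\to0$ in $L^2(\Omega')$. We let $\varphi$ run through a countable
dense subset of the unit ball of $L^1(I)$, exhaust $\Omega$, and take a diagonal
subsequence along which all these functions converge to zero almost everywhere.
\end{proof}

For a fixed target, we obtain a lower bound on the regularization error. Section
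\ref{sec:prescribed} shows that it is sharp for $s<\frac12$.

\begin{theorem}\label{thm:rate}
Let $f(u)=\frac12\|Su-y_d\|_U^2$ with $y_d\in U$. If \eqref{eq:P0} has no solution,
then there is $c>0$ such that $M_\beta-\bar M\ge c\beta^{2/(2+s)}$ for all small
$\beta$.
\end{theorem}
\begin{proof}
As $f$ is strictly convex, \eqref{eq:relaxed} has a unique solution $\bar u$. Suppose
that $M_{\beta_n}-\bar M=o(\beta_n^{2/(2+s)})$ for some $\beta_n\to0$, and let
$(u_n,w_n)$ solve \eqref{eq:P}. Then $u_n\rightharpoonup\bar u$, and \eqref{eq:oc}
implies
\[
 \frac12\|S(u_n-\bar u)\|_U^2+\frac{\beta_n}2\|w_n\|_W^2\le M_{\beta_n}-\bar M .
\]
So Lemma \ref{lem:rigid} applies with $\ell_n=\beta_n^{1/(4+2s)}$. By Fatou's lemma,
$f(\bar u)+\cJ(\bar u)\le\bar M$. Thus $\bar u$ solves \eqref{eq:P0}, a contradiction.
\end{proof}

Next we consider the identification of a source $u^\dagger\in\cD$. We put
$w^\dagger(x):=\|u^\dagger(\cdot,x)\|_\infty$ and denote by $A$ the set of those $x$
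for which $u^\dagger(\cdot,x)$ has no plateau.

\begin{theorem}\label{thm:threshold}
Let $\beta_n,\epsilon_n\to0$ be positive, and let $y_n\in U$ satisfy
$\|y_n-Su^\dagger\|_U^2=o(\epsilon_n)$. Let $(u_n,w_n)$ solve \eqref{eq:P} with
$\beta=\beta_n$ and $f(u)=\frac1{2\epsilon_n}\|Su-y_n\|_U^2$. Then
$u_n\rightharpoonup u^\dagger$ in $U$, and with $B_n:=\beta_n\epsilon_n^{-s/2}$ the
following holds.
\begin{enumerate}
\item If $B_n\to\infty$, then $u_n\to u^\dagger$ strongly in $U$ and
$w_n\to w^\dagger$ in measure.
\item If $(B_n)$ is bounded and $|A|>0$, then no subsequence of $(u_n)$ converges
strongly.
\item If $B_n\to0$, then $(w_n)$ and the functions $x\mapsto\|u_n(\cdot,x)\|_\infty$
generate $(\nu_{u^\dagger(\cdot,x)})$. If in addition $|A|>0$, then
$\|u_n\|_{L^\infty(I\times\Omega)}\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M^n$ be the optimal value. The function $w^\dagger$ is Lipschitz with compact
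support, so $(u^\dagger,w^\dagger)\in K$ and
\begin{equation}\label{eq:apriori}
 \limsup M^n\le\cJ(u^\dagger).
\end{equation}
Hence $(u_n)$ is bounded, $\|w_n\|_W^2\le C/\beta_n$, and
$\|S(u_n-u^\dagger)\|_U^2\le C\epsilon_n$. Injectivity of $S$ gives
$u_n\rightharpoonup u^\dagger$. In (i) and (iii) we use the length
$\ell_n:=(\beta_n\epsilon_n)^{1/(4+2s)}\to0$, which satisfies
\begin{equation}\label{eq:balance}
 \epsilon_n^{-1}\ell_n^4=\beta_n\ell_n^{-2s}=B_n^{2/(2+s)} .
\end{equation}

(i) By \eqref{eq:balance}, Lemma \ref{lem:rigid} applies to every subsequence.
Dominated convergence then shows $\int_\Omega((w^\dagger)^p-w_n^p)_+\dd x\to0$. We
also have $\liminf\|u_n\|_U\ge\|u^\dagger\|_U$. In view of \eqref{eq:apriori}, this
forces $\|u_n\|_U\to\|u^\dagger\|_U$ and
$\int_\Omega w_n^p\dd x\to\int_\Omega(w^\dagger)^p\dd x$. Therefore
$u_n\to u^\dagger$ in $U$ and $w_n^p\to(w^\dagger)^p$ in $L^1(\Omega)$.

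(iii) The pairs of Lemma \ref{lem:upper} with $\ell=\ell_n$ give
\[
 M^n\le\bJ(u^\dagger)+\eta|\Omega|+C(\eta)B_n^{2/(2+s)}+o(1).
\]
So $\limsup E(u_n,w_n)\le\bJ(u^\dagger)$, and Lemma \ref{lem:lower} (ii) applies. If a
subsequence of $(u_n)$ were bounded in $L^\infty(I\times\Omega)$, almost all generated
measures would have bounded support. For $x\in A$ this is excluded by Theorem
\ref{thm:phases} (ii).

(ii) Let $B_n\le B$. By Lemma \ref{lem:lower} (iii), it suffices to show that
\eqref{eq:apriori} is strict. To this end, we let $w^\dagger$ oscillate and change
$u^\dagger$ only near its peaks. Let $L>1$ and $\eta>0$, to be chosen below. The sets
\[
 A_\theta:=\big\{x:\ w^\dagger(x)\ge4\theta,\ \
 |\{t:|u^\dagger(t,x)|>w^\dagger(x)-2\theta\}|\le\eta\big\}
\]
increase as $\theta\searrow0$, and their union contains $A$. We fix $\theta\in(0,1)$
with $|A_\theta|>0$. Take a grid of side length $\ell:=L\epsilon_n^{1/4}$, and let
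$D$ be the union of the cubes $Q$ that meet $A_\theta$. In each of them we pick
$x_Q\in A_\theta$ and set
\[
 e_Q(t):=\begin{cases}\sgn u^\dagger(t,x_Q)&\text{if }
 |u^\dagger(t,x_Q)|>w^\dagger(x_Q)-2\theta,\\0&\text{otherwise.}\end{cases}
\]
Then $\|e_Q\|_2^2\le\eta$. Fix an even function $0\ne\sigma\in C_c^\infty(Y)$ with
mean zero and $|\sigma|\le1$. Let $\sigma_\ell$ be its rescaled copy on each
$Q\subset D$, and zero elsewhere. We define
\[
 w:=w^\dagger+\theta\sigma_\ell,\qquad
 u:=u^\dagger+\theta\sigma_\ell e_Q\ \text{ on }I\times Q,\qquad
 u:=u^\dagger\ \text{ for }x\notin D .
\]

For large $n$ we have $\|u^\dagger(\cdot,x)-u^\dagger(\cdot,x_Q)\|_\infty\le\theta/2$
on $Q$. Where $e_Q\ne0$, it follows that $e_Qu^\dagger>\theta$, and so
$|u|=|u^\dagger|+\theta\sigma_\ell\le w$. Where $e_Q=0$, it follows that
$|u|\le w^\dagger-\theta\le w$. Thus $(u,w)\in K$.

We expand $E$ around $(u^\dagger,w^\dagger)$. On each cube, the first-order terms are
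integrals of $\sigma_\ell$ against $\int_Ie_Qu^\dagger\dd t$ and $(w^\dagger)^{p-1}$.
These functions are Lipschitz on $Q$, uniformly in $n$, and $\sigma_\ell$ has mean
zero. So the first-order terms sum to $o(1)$. The second derivative of $w^p$ is at
most $-p(1-p)(1+\sup w^\dagger)^{p-2}$ in the relevant range. Using also
\eqref{eq:interp}, Lemma \ref{lem:moments}, and \eqref{eq:adjoint}, we find
\begin{align*}
 E(u,w)&\le\cJ(u^\dagger)+\theta^2|D|\Big(\frac\alpha2\eta-c\Big)+o(1),\\
 \beta_n\|w\|_W^2&\le C\beta_n\ell^{-2s}\theta^2|D|+o(1)
 \le CBL^{-2s}\theta^2|D|+o(1),\\
 \epsilon_n^{-1}\|Su-y_n\|_U^2&\le C\epsilon_n^{-1}\ell^4\eta\,\theta^2|D|+o(1)
 =CL^4\eta\,\theta^2|D|+o(1).
\end{align*}
Here $c,C>0$ are independent of $n$, $L$, $\eta$, and $\theta$. We choose first $L$
large and then $\eta$ small such that $CBL^{-2s}+(\alpha+CL^4)\eta\le c/2$. Since
$|D|\ge|A_\theta|$, we arrive at
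$\limsup M^n\le\cJ(u^\dagger)-\frac c2\theta^2|A_\theta|$.
\end{proof}

Applying (ii) to subsequences, we see that for $|A|>0$ the condition
$\beta_n\epsilon_n^{-s/2}\to\infty$ is necessary and sufficient for strong
convergence. For the order $s=0.1$ used in the computations of \cite{LW}, it requires
$\beta$ to decay more slowly than $\epsilon^{1/20}$. We do not identify the limit
distribution when $B_n$ tends to a positive number.

\section{Examples}\label{sec:examples}

Both examples use the same linear minorant of $\bj$. Define $a>0$ by
$\tau(a)=pT/(6-2p)$, and let $b\in(a,\infty]$. Let $\rho$ be the continuous function
on $[0,\infty)$ that is affine on $[0,a]$ with $\rho(0)=T$ and equals $\tau$ on
$[a,b)$. If $b<\infty$, we let $\rho$ be affine on $[b,b']$ and zero on
$[b',\infty)$, where $b':=b(3-p)/(1-p)$. Then $\rho$ is strictly decreasing while it
is positive. Its inverse $z\colon I\to(0,\infty)$ is integrable and satisfies
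$\mu_z=\rho$.

\begin{lemma}\label{lem:calib}
It holds $\bj(v)\ge\alpha\int_Iz|v|\dd t$ for all $v\in L^2(I)$. Let $\nu$ be a
probability measure on $[0,\infty)$ with finite mean that is concentrated on
$\{0\}\cup[a,b]$, and let $v:=V_\nu\circ z$. Then equality holds, and $\nu_v=\nu$.
\end{lemma}
\begin{proof}
Put $h(w):=\int_0^\infty\min(w,\xi)(\rho-\tau)(\xi)\dd\xi$, so that $h(0)=0$,
$h'(w)=\int_w^\infty(\rho-\tau)\dd\xi$, and $h''=\tau-\rho$. We claim that $h\le0$,
with equality on $[a,b]$.

If $b<\infty$, the choice of $b'$ gives $h'(b)=0$. The function $\rho-\tau$ vanishes
at $b$, is concave on $[b,b']$, and is negative afterwards. So it changes sign on
$(b,\infty)$ only from plus to minus, and $h'\le0$ there. In either case $h'=0$ on
$[a,b)$, and
\[
 h(a)=\int_0^a\xi(\rho-\tau)\dd\xi
 =a^2\Big(\frac T6+\frac{\tau(a)}3-\frac{\tau(a)}p\Big)=0 .
\]
On $(0,a]$, the function $h''$ is convex, positive near $0$, and zero at $a$. So $h$
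is first convex and then concave there. Together with $h(0)=h(a)=h'(a)=0$, this
proves the claim.

Consequently, $\int_0^\infty\rho V\dd\xi\le\int_0^\infty\tau V\dd\xi$ for all
$V\in\cV$, with equality for $V=V_\nu$. Moreover,
\[
 \int_0^\infty\big(|v(t)|-V(\xi)\big)_+\dd\xi+\int_0^{z(t)}V(\xi)\dd\xi
 \ge z(t)|v(t)|,
\]
with equality if $|v(t)|=V(z(t))$. The second term integrates over $I$ to
$\int_0^\infty\rho V\dd\xi$. Hence $J(v,V)\ge\alpha\int_Iz|v|\dd t$, with equality for
$V=V_\nu$ and $v=V_\nu\circ z$. The last claim follows from Lemma \ref{lem:unique}.
\end{proof}

\subsection{Profiles that are linear in time}

Let $v(t)=mt/T$ with $m>0$, and suppose that
$\theta:=\frac{3(2-p)}{2(3-p)}\frac ma\le1$. Then
\[
 \nu_v=(1-\theta)\,\delta_0+\theta\Big(1-\frac p3\Big)\delta_a+\frac{\theta p}3\,\pi,
 \qquad\text{where }\pi((\xi,\infty))=\Big(\frac a\xi\Big)^{3-p}\text{ for }\xi\ge a .
\]
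Indeed, let $\nu$ denote the right-hand side and take $b=\infty$. A direct
computation gives $\nu((\xi,\infty))=-\frac mT\rho'(\xi)$ for $\xi\ne a$. Thus
$V_\nu=m(1-\rho/T)$ and $V_\nu(z(t))=m(1-t/T)$. This function has the same
distribution as $v$, and Lemma \ref{lem:calib} applies. So a linear profile is
optimally composed of an inactive phase, one fixed amplitude $a$, and a Pareto
distribution of larger amplitudes. The latter takes the fraction $p/3$ of the active
volume.

\subsection{Prescribed distributions for a fixed target}\label{sec:prescribed}

A continuum of phases also occurs when only $\beta$ tends to zero.

\begin{theorem}
Let $a<b<\infty$, and let $\Omega_0\Subset\Omega$ be open. Let $(\nu_x)$ be a
measurable family of probability measures on $\{0\}\cup[a,b]$ with $\nu_x=\delta_0$
outside $\Omega_0$. Then there is $y_d\in U$ such that, for
$f(u)=\frac12\|Su-y_d\|_U^2$ and every $\beta_n\to0$, the optimal bounds $w_n$ in
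\eqref{eq:P} generate $(\nu_x)$. Problem \eqref{eq:P0} is solvable if and only if
a.a.\ $\nu_x$ are Dirac measures.

If $s<\frac12$, $\Omega_0$ is a cube, and $\nu_x=\nu$ on $\Omega_0$ is not a Dirac
measure, then $M_\beta-\bar M$ is of exact order $\beta^{2/(2+s)}$.
\end{theorem}
\begin{proof}
Since $b<\infty$, the function $z$ is Lipschitz, and $z(T)=0$. Take
$\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega_0$. We set
\[
 \bar u(t,x):=V_{\nu_x}(z(t)),\qquad q(t,x):=\alpha\chi(x)z(t),\qquad
 y_d:=S\bar u-\partial_tq-\Delta q .
\]
Then $f'(\bar u)=-q$. By Lemma \ref{lem:calib}, we have $\nu_{\bar u(\cdot,x)}=\nu_x$
and $\bJ(u)\ge(q,u)_U$ for all $u$, with equality at $\bar u$. As $f$ is strictly
convex, $\bar u$ is the unique solution of \eqref{eq:relaxed}. Every solution of
\eqref{eq:P0} solves \eqref{eq:relaxed}, because the optimal values agree. The first
two claims now follow from Theorem \ref{thm:limit}.

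In the last claim, the lower bound is Theorem \ref{thm:rate}. For the upper bound, we
divide $\Omega_0$ into equal cubes of side length $\ell$. On each of them we place the
rescaled cell pair of Lemma \ref{lem:cell} for $V_\nu\circ z$, and we extend by zero.
The result satisfies $E(u_\ell,w_\ell)=\bJ(\bar u)$. Since $\omega$ is bounded and
monotone in $|x_1|$, we have
\[
 \|w_\ell(\cdot+x)-w_\ell\|_{L^2(\R^d)}^2\le C\min(1,|x|/\ell)\qquad\forall x\in\R^d.
\]
For $s<\frac12$, all choices of $W$ have equivalent norms, and integration against
$|x|^{-d-2s}$ gives $\|w_\ell\|_W^2\le C\ell^{-2s}$. Furthermore,
$(q,u_\ell-\bar u)_U=0$, because $q$ does not depend on $x\in\Omega_0$. Lemma
\ref{lem:moments} and \eqref{eq:adjoint} thus yield
$f(u_\ell)-f(\bar u)=\frac12\|S(u_\ell-\bar u)\|_U^2\le C\ell^4$. Altogether,
$M_\beta-\bar M\le C(\ell^4+\beta\ell^{-2s})$, and we choose $\ell$ of order
$\beta^{1/(4+2s)}$.
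\end{proof}

\end{document}
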